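\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{thmtools,thm-restate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\SRH}{\mathrm{SRH}}
\newcommand{\PGD}{\mathrm{PGD}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Climbing with a Perceptron: A short proof of maximality for the Lattice Climber Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of maximality for the Lattice Climber Attack}
\institute{}
\maketitle

\begin{abstract}
The Lattice Climber Attack of Gnecco Heredia, Negrevergne and Chevaleyre is designed to fool a maximal subset of a mixture of binary linear classifiers. The published proof of this guarantee imports a convergence rate for projected gradient descent and then applies an invalid rounding step. We give a short, self-contained proof that follows the distance to a single point, as in the classical analysis of the perceptron. It covers every $\ell_p$ norm, gives explicit parameters, and identifies the maximal subset that is reached. The only instances left out are those where this subset cannot be fooled without landing exactly on a decision boundary. We show that the guarantee, as originally printed, is false for some of them.
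\end{abstract}

\section{Introduction}

A small change to an input can be enough to make a classifier err~\cite{goodfellow}. One proposed defense is to keep finitely many classifiers and answer each query with one drawn at random~\cite{pinot,meunier}. An attacker must then look for a perturbation that fools many of them at once.

Several attacks address this problem for binary linear classifiers. Perdomo and Singer~\cite{perdomo} showed that the optimal attack is NP-hard to compute, and proposed to run projected gradient descent (PGD) on a sum of reverse hinge losses. Dbouk and Shanbhag~\cite{dbouk} gave an attack that raises the error of the mixture whenever this is possible. Gnecco Heredia et al.~\cite{lca23,lca} asked for more: the set of fooled classifiers should be \emph{maximal}. Their Lattice Climber Attack (LCA) grows this set greedily, in the manner of Gunopulos et al.~\cite{gunopulos}, and uses PGD to test each extension. Their main theorem~\cite[Theorem~2]{lca} asserts that LCA is maximal for a suitable step size and number of steps.

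The only argument we know for this theorem is theirs. It takes from~\cite{perdomo} a rate of convergence, which rests in turn on the general theory of convex Lipschitz minimization, and then tries to round a small loss to zero. The rounding does not work, and the statement itself needs a correction for ties, that is, for points lying exactly on a decision boundary.

In this work, we dispense with both the rate and the rounding, and never estimate the loss at all. We make three contributions. First, in Section~\ref{sec:failure}, we show that ties can defeat LCA for every choice of parameters, so the printed statement cannot be proved without an exception. Second, in Section~\ref{sec:main}, we prove maximality whenever the target of the climb does not force a tie. The whole proof is one inequality and one induction (Appendices~\ref{app:lemma} and~\ref{app:theorem}). Finally, in Section~\ref{sec:ties}, we show that the excluded instances form a null set, and that there are none if ties count as correct predictions.

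The inequality is an old idea. The sum of reverse hinge losses is the perceptron criterion~\cite[Section~5.5]{duda}, and our Lemma~\ref{lem:step} is a version of the perceptron convergence theorem~\cite{novikoff}. Proving that theorem by following the distance to a strict solution is due to Ridgway~\cite{ridgway}; see~\cite[Section~2]{block}. The closest recent work is by Bauschke and Tung~\cite{bauschke}, who extend Ridgway's argument to convex inequalities and give examples of failure when there is no strict solution. Their method uses one constraint per step and no projection, while LCA averages over constraints and projects. That a greedy algorithm finds the lexicographically extreme solution is folklore. Our contribution is to combine these two ideas, so that one point controls every successful round of LCA.

\section{Preliminaries}

\subsubsection{Notations.}
We write $[m]=\{1,\dots,m\}$, with $[0]=\emptyset$, and $z^{(j)}$ for the $j$-th coordinate of $z\in\R^d$. The norm $\norm{\cdot}$ is Euclidean. For distinct $I,J\subseteq[m]$, we call $I$ \emph{lexicographically larger} than $J$ if the smallest index on which they differ belongs to $I$. This is a total order, in which a set is larger than each of its proper subsets.

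\subsubsection{Problem setting.}
An \emph{instance} consists of an ordered list of classifiers $h_i=\mathrm{sign}(f_i)$, $i\in[m]$, with $f_i:\R^d\to\R$ affine, a labeled point $(x,y)\in\R^d\times\{-1,1\}$, a budget $\epsilon>0$ and an exponent $p\in[1,\infty]$. The weights of the mixture are arbitrary and play no role. We put
\[
 g_i(z)=yf_i(z)=\ip{a_i}{z}+b_i,\qquad B=\{z\in\R^d:\norm{z-x}_p\le\epsilon\}.
\]
Let $L>0$ be an upper bound on all the $\norm{a_i}$, let $D\le2\epsilon\sqrt d$ be the Euclidean diameter of $B$, and let $\Pi$ be the Euclidean projection onto $B$. The only outside fact used in the proof of maximality is that $\Pi$, like the projection onto any nonempty closed convex set, does not increase distances.

A point $z$ \emph{fools} $h_i$ if $g_i(z)<0$, and does not if $g_i(z)>0$. The case $g_i(z)=0$ is a \emph{tie}. In~\cite{lca} ties count as errors, so that $z$ fools $h_i$ exactly when $g_i(z)\le0$. One may instead count them as correct. Our proof works for both conventions.

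\subsubsection{The adversarial lattice.}
We say that $z$ fools $I\subseteq[m]$ if it fools $h_i$ for every $i\in I$, and that $I$ is \emph{feasible} if some point of $B$ fools it. The \emph{common vulnerability region} $\CV(I)$ consists of the points of $B$ that fool $I$ and no other classifier. The \emph{adversarial lattice} of~\cite{lca} consists of $\emptyset$ and the sets $I$ with $\CV(I)\ne\emptyset$, ordered by inclusion.

\subsubsection{The attack.}
For nonempty $I\subseteq[m]$, the sum of reverse hinge losses and its descent step are given by
\[
 \SRH_I(z)=\frac1{|I|}\sum_{i\in I}\max(g_i(z),0),\qquad
 v_I(z)=\frac1{|I|}\sum_{\substack{i\in I\\ z\text{ does not fool }h_i}}a_i .
\]
The vector $v_I(z)$ is a subgradient of $\SRH_I$ at $z$, and is its gradient away from ties. The procedure $\PGD(T,\eta)$ on $I$ applies the map
\[
 z\longmapsto z^+=\Pi\bigl(z-\eta\,v_I(z)\bigr)
\]
$T$ times and returns the last point. This is the Euclidean method whose convergence is invoked in~\cite{lca,perdomo}. We do not study sign-gradient variants.

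LCA~\cite[Algorithm~1]{lca} starts with the pool $P=\emptyset$ and the point $z=x$. For $i=1,\dots,m$, round $i$ has two steps.
\begin{enumerate}
\item Run $\PGD(T,\eta)$ on $P\cup\{i\}$ from $z$, and call the result $z'$.
\item If $z'$ fools $P\cup\{i\}$, \emph{accept}: replace $(P,z)$ by $(P\cup\{i\},z')$. Otherwise \emph{reject}: leave $(P,z)$ unchanged.
\end{enumerate}
The output is the final $z$. At all times, $z$ lies in $B$ and fools $P$. When ties count as errors, the test in step~2 is exactly the test $\SRH_{P\cup\{i\}}(z')=0$ of~\cite{lca}. When they count as correct, it asks for strict inequalities.

\section{Failure of the existing argument}\label{sec:failure}

This section explains why our theorem has an exception. The proof of the theorem does not depend on it. According to~\cite[Theorem~2]{lca}, every instance with $p>1$ has the following property.

\begin{definition}[Maximality property]
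LCA is \emph{maximal} on an instance if there exist $T$ and $\eta>0$ for which its output lies in $\CV(I)$ for a maximal element $I$ of the adversarial lattice.
\end{definition}

\subsection{The argument based on a convergence rate}

Perdomo and Singer~\cite[Theorem~3]{perdomo} show, for unit normals and the $\ell_2$ ball, that $O(\epsilon^2/\beta^2)$ steps of PGD bring the loss within $\beta$ of its minimum. The proof of~\cite[Lemma~1]{lca} takes $\beta<1/m$ and concludes that the loss vanishes, on the ground that it has no value strictly between $0$ and $1/m$. But $\SRH_I$ is continuous on the convex set $B$. If it takes both the value zero and a positive value, it takes every value in between.

\subsection{The statement and its limitations}

This gap cannot be closed on all instances (proof in Appendix~\ref{app:counter}).

\begin{restatable}[Ties can defeat LCA]{proposition}{propCounter}\label{prop:counter}
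Let ties count as errors, and let $d=2$, $x=0$ and $\epsilon=1$.
\begin{enumerate}
\item[(a)] For $1<p<\infty$, LCA is not maximal on the instance
\[
 g_1(z)=\tfrac15\bigl(1-3z^{(1)}-4z^{(2)}\bigr),\qquad g_2(z)=1-z^{(1)}.
\]
\item[(b)] For every $p\in[1,\infty]$, there are three classifiers on which LCA is not maximal, in whichever order they are listed.
\end{enumerate}
\end{restatable}

In both cases exactly one point of $B$ fools all the classifiers. It lies on a decision boundary, and PGD never lands on it.

\section{Maximality of the Lattice Climber Attack}

In this section we first state the guarantee, and then measure the size of the exception.

\subsection{Binary linear classifiers}\label{sec:main}

The idea is to name the destination before the climb begins.

\begin{definition}[Target and witness]
The \emph{target} $G$ of an instance is its lexicographically largest feasible set. A \emph{witness with margin $\gamma>0$} for a set $I$ is a point $u\in B$ such that $g_i(u)\le-\gamma$ for all $i\in I$. The instance is \emph{degenerate} if $G$ has no witness with any positive margin.
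\end{definition}

Thus an instance is degenerate exactly when \emph{every} point of $B$ that fools $G$ is a tie for some member of $G$. Ties elsewhere are allowed.

The first component of the proof is that PGD approaches a witness by a definite amount for as long as some classifier is not fooled. We use parameters satisfying
\begin{equation}\label{eq:parameters}
 0<\eta\le\frac{\gamma}{L^2},\qquad T>\frac{mD^2}{\eta\gamma}.
\end{equation}

\begin{restatable}{lemma}{lemStep}\label{lem:step}
Suppose that a nonempty set $I\subseteq[m]$ has a witness with margin $\gamma$, and that \eqref{eq:parameters} holds. Then $\PGD(T,\eta)$ on $I$, started anywhere in $B$, returns a point that fools $I$.
\end{restatable}

The proof is in Appendix~\ref{app:lemma}. The second component is that a witness for $G$ is also a witness for each subset of $G$. So the rounds that stay inside $G$ succeed, while the others attempt an infeasible set. This gives the theorem (proof in Appendix~\ref{app:theorem}).

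\begin{restatable}[Maximality of LCA]{theorem}{thmMain}\label{thm:main}
LCA is maximal on every non-degenerate instance. More precisely, the target $G$ is a maximal element of the adversarial lattice. If $G$ has a witness with margin $\gamma$ and \eqref{eq:parameters} holds, then LCA ends with pool $G$ and returns a point of $\CV(G)$.
\end{restatable}

The parameters in~\eqref{eq:parameters} depend on the margin, whereas those proposed in~\cite[Appendix~B.2]{lca} depend only on $m$ and $\epsilon$. No choice of the latter kind can work, even for non-degenerate instances with unit normals (Remark~\ref{rem:margin}).

\subsection{Degenerate instances}\label{sec:ties}

The exception in Theorem~\ref{thm:main} comes only from counting a tie as an error, and even then it is rare (proof in Appendix~\ref{app:ties}).

\begin{restatable}{corollary}{corTies}\label{cor:ties}
If ties count as correct, LCA is maximal on every instance. If they count as errors, the following statements hold.
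\begin{enumerate}
\item[(a)] With the other data fixed, LCA is maximal for Lebesgue-almost every $(b_1,\dots,b_m)\in\R^m$.
\item[(b)] If all the classifiers are correct at $x$, then, with the other data fixed, LCA is maximal for all but at most $2^m-1$ budgets $\epsilon$.
\item[(c)] Take any instance, degenerate or not, and any sufficiently small $\tau>0$. Run LCA on the functions $g_i-\tau$, with parameters satisfying~\eqref{eq:parameters} for $\gamma=\tau$. Its final pool is the target $G$ of the original instance, and its output $z$ satisfies $g_i(z)\le\tau$ for all $i\in G$.
\end{enumerate}
\end{restatable}

\section{Conclusions and future work}

On binary linear classifiers, LCA is a greedy algorithm whose inner loop is a perceptron. Its maximality follows from the decrease of the distance to one witness, with no appeal to convergence rates. The statement of~\cite{lca} holds on all non-degenerate instances and fails on some degenerate ones, where a small tolerance still recovers a maximal pool. It would be interesting to know what can be guaranteed for the sign-gradient steps that are common in $\ell_\infty$ attacks.

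\appendix
\bigskip
\noindent\textbf{\Large Supplementary Material}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
\propCounter*
\begin{proof}
(a) The only point of $B$ that fools $h_2$ is $e=(1,0)$, and it also fools $h_1$. So $\{1,2\}$ is the only maximal element, and $\CV(\{1,2\})=\{e\}$. We show that no iterate equals $e$, whatever $T$ and $\eta$ are.

The projection preserves the sign of each coordinate. Indeed, the optimality condition for $z=\Pi(w)$ reads
\[
 w^{(j)}=z^{(j)}+\lambda\,\mathrm{sign}(z^{(j)})\,|z^{(j)}|^{p-1}\quad\text{for some }\lambda\ge0.
\]
The vectors $-a_1=(\frac35,\frac45)$ and $-a_2=(1,0)$ have nonnegative entries, so a positive coordinate stays positive under any PGD step. The first step of round~1 makes both coordinates positive. Hence round~1 avoids $e$, and if it accepts, then round~2 avoids $e$ as well.

Suppose that round~1 rejects. Then none of its iterates fools $h_1$, since PGD would have stayed at such a point. Every boundary point of $B$ with nonnegative coordinates has $z^{(1)}+z^{(2)}\ge1$ and so fools $h_1$. Therefore the projection never moved a point, and round~1 ended at $-T\eta a_1$, where $g_1=\frac15-T\eta>0$. Round~2 then starts at $0$ and travels at most $T\eta<\frac15$, so it avoids $e$.

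(b) For $c\in B$, take $g_1(z)=z^{(1)}-c^{(1)}$, $g_2(z)=z^{(2)}-c^{(2)}$ and $g_3=-g_1-g_2$. The point $c$ fools all three classifiers, and no other point does. So LCA is maximal only if it can return $c$.

The vectors $v_I(z)$ lie in a finite set $V$ that depends neither on $c$ nor on the order. Any output is obtained from $0$ by finitely many maps $z\mapsto\Pi(z-\eta v)$ with $v\in V$. For a fixed finite sequence of vectors $v$, the endpoint is a Lipschitz function of $\eta\in(0,\infty)$, so it traces a set of area zero. There are countably many such sequences. Any $c\in B$ outside the union of these sets is never returned. \qed
\end{proof}

\begin{remark}\label{rem:margin}
Fix $T$ and $\eta$ in part~(a). The run visits finitely many points, and $g_2>0$ at each of them. The run is therefore unchanged if $g_2$ is replaced by $g_2-\gamma$ for a small enough $\gamma\in(0,\frac25]$, and its output still does not fool $h_2$. But $e$ is now a witness for $\{1,2\}$ with margin $\gamma$. So no single pair $(T,\eta)$ serves all non-degenerate instances with $m=2$, $\epsilon=1$ and unit normals.
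\end{remark}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:lemma}
\lemStep*
\begin{proof}
Let $u$ be the witness, $z$ an iterate, and $s$ the fraction of the classifiers in $I$ that $z$ does not fool. Each of these satisfies $\ip{a_i}{z-u}=g_i(z)-g_i(u)\ge\gamma$. So $v=v_I(z)$ satisfies $\ip{v}{z-u}\ge s\gamma$, and also $\eta\norm{v}^2\le\eta s^2L^2\le s\gamma$. Since $\Pi$ fixes $u$ and does not increase distances,
\[
 \norm{z^+-u}^2\le\norm{z-u}^2-2\eta\ip{v}{z-u}+\eta^2\norm{v}^2\le\norm{z-u}^2-\eta\gamma s.
\]
If $s$ were nonzero, and hence at least $1/m$, at all $T$ steps, the squared distance to $u$ would fall by at least $T\eta\gamma/m>D^2$, which is impossible. So some iterate fools $I$. There $v=0$, and PGD does not move again. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}
\thmMain*
\begin{proof}
The set $G$ is feasible, and its proper supersets are lexicographically larger, hence infeasible. So every point of $B$ that fools $G$ lies in $\CV(G)$, and $G$ is a maximal element of the lattice.

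We show by induction that the pool after $i$ rounds is $G\cap[i]$. This holds for $i=0$. Round $i$ then attacks $I=(G\cap[i-1])\cup\{i\}$.
\begin{itemize}
\item If $i\in G$, the witness for $G$ is a witness for $I$, and the round accepts by Lemma~\ref{lem:step}.
\item If $i\notin G$, then $I$ is lexicographically larger than $G$, hence infeasible, and the round rejects.
\end{itemize}
The final pool is therefore $G$. The output fools $G$, so it lies in $\CV(G)$. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ties}}\label{app:ties}
\corTies*
\begin{proof}
If ties count as correct, any point of $B$ that fools $G$ is a witness for $G$, and Theorem~\ref{thm:main} applies.

Now let ties count as errors. For nonempty $I\subseteq[m]$, put
\[
 \varphi_I=\min_{z\in B}\max_{i\in I}g_i(z).
\]
The set $I$ is feasible if and only if $\varphi_I\le0$, and has a witness if and only if $\varphi_I<0$. The empty set always has a witness. So on a degenerate instance one of the $2^m-1$ numbers $\varphi_I$ vanishes.

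(a) The number $\varphi_I$ is continuous in $(b_1,\dots,b_m)$, and adding $t$ to every $b_i$ adds $t$ to it. Its zero set is thus closed and meets each line parallel to $(1,\dots,1)$ once. By Fubini's theorem this set is null, and so is the union over $I$.

(b) Suppose that $\varphi_I=0$ for the budget $\epsilon$, with the minimum attained at $z$. For $\lambda>1$ and $i\in I$,
\[
 g_i\bigl(x+\lambda(z-x)\bigr)=\lambda g_i(z)-(\lambda-1)g_i(x)<0,
\]
so $\varphi_I<0$ for the budget $\lambda\epsilon$. Each $\varphi_I$ therefore vanishes for at most one budget.

(c) Take $\tau>0$ smaller than every positive $\varphi_I$. Subtracting $\tau$ from every $g_i$ leaves the feasible sets unchanged, and hence leaves $G$ unchanged. Any point of $B$ that fooled $G$ becomes a witness with margin $\tau$. Theorem~\ref{thm:main}, applied to the shifted instance, gives the claim. \qed
\end{proof}

\end{document}
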